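# Turning randomly oriented pervasive noise into white noise: the exact cost of factor adjustment for weak signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor adjustment is meant to let an image classifier work as though pervasive noise were absent. We determine how far this is possible in a Tucker factor model with side length $p\to\infty$, uniformly random loading spaces, Gaussian white noise and a specific component of norm $o(p^{1/6})$. We seek the largest $\alpha$ for which one adjustment, common to all tasks and classifiers, turns an observation into $\alpha$ times its specific component plus white noise. Accuracy is measured in total variation after averaging over the loadings. For known loadings and Gaussian factors with any known covariance, we find the optimal $\alpha$. Whitening is optimal for tensors of order at least three. For images, the optimum is a minimum of ratios of Ky Fan norms, attained by randomly permuting singular directions. For images with unknown loadings, arbitrary symmetric factors and specific components of norm $o(p^{1/12})$, the best worst-case $\alpha$ is attained in polynomial time from sufficiently many unlabelled images, with no condition on factor strength. When both ranks are $p/2$, the optimum tends to $3\pi/(8\sqrt2)\approx0.833$, compared with $0.75$ for whitening.

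**KEYWORDS** factor adjustment, image classification, Le Cam deficiency, majorisation, tensor factor model

## 1 | INTRODUCTION

In many images, the feature that determines the class is faint, while the background shared by all classes is strong. Latent factor models (Bai, 2003) and their matrix and tensor versions (Wang et al., 2019; Chen et al., 2022) describe such backgrounds economically. Li et al. (2024) fit a Tucker factor model to the pooled classes and train a convolutional network on the residuals. In their simulations, this almost restores the accuracy obtained without the background. Their theory concerns estimation at fixed ranks, whereas their examples use ranks up to half the image side. This leaves open how well an adjustment can serve a classifier about which nothing is known. They also ask whether adjustment and classification should be optimised together.

Existing guarantees treat one downstream method at a time, such as multiple testing (Fan et al., 2019), model selection (Fan et al., 2020), discriminant analysis (Bing & Wegkamp, 2023) or neural network regression (Fan & Gu, 2024). A guarantee for all methods is a statement about deficiency (Le Cam, 1964), a view of preprocessing advocated by van Rooyen and Williamson (2014). Lou et al. (2024, 2025) construct efficient reductions between noise distributions in this sense. For Gaussian models with a fixed covariance, exact comparison is governed by Fisher information (Hansen & Torgersen, 1974). That criterion gives nothing once a single direction has been projected out. Whitening is known to be optimal among linear maps for certain correlation criteria (Kessy et al., 2018) and to help spectral estimation (Leeb & Romanov, 2021). These results do not identify the best nonlinear adjustment.

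In this paper, we identify it for weak signals and randomly oriented loadings, at all ranks. The answer depends on the tensor order. The vector case is an elementary benchmark, in which the average Fisher information is retained. For order three or more, nothing improves on whitening. For images, the answer is governed by majorisation of singular values, and a new procedure, *spectral mixing*, attains it. At small proportional ranks, it removes about half of the worst-case amplitude loss of whitening. We then attain the optimal worst-case value with unknown loadings and symmetric factors of arbitrary strength, and derive a risk bound for empirical risk minimisation over any VC class. Finally, we compute how much more a task-specific Bayes rule can retain.

### 1.1 | Notations and definitions

We work with order-$D$ arrays in $\mathbb R^{p\times\cdots\times p}$, with $D$ fixed and $p\to\infty$. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\xi$ denotes an array of independent $N(0,1)$ entries. The group $\Gamma=O(p)^D$ acts by $gX=X\times_1g_1\cdots\times_Dg_D$. Positive constants $c,C$ depend only on $D$.

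**Ky Fan norms:** $\|M\|_{(k)}$ is the sum of the $k$ largest singular values of a matrix $M$. We write $\|M\|_{\rm op}=\|M\|_{(1)}$ and $m_k=E\|\xi\|_{(k)}$.

**Majorisation:** For nonnegative decreasing vectors, $x\prec_w\sigma$ means that $\sum_{j\le k}x_j\le\sum_{j\le k}\sigma_j$ for every $k$.

## 2 | OPTIMAL ADJUSTMENT IN THE TENSOR FACTOR MODEL

### 2.1 | Model setup

Following the synthetic design of Li et al. (2024), let

$$X=N+S+W,\qquad N=\mathcal G\times_1U_1\cdots\times_DU_D. \tag{1}$$

Here $S$ is the specific component, $W$ is standard Gaussian noise and $\mathcal G\in\mathbb R^{r_1\times\cdots\times r_D}$ is the latent factor. The loading matrix $U_d$ consists of the first $r_d$ columns of $g_d$, where $g$ is Haar distributed on $\Gamma$. The variables $g,\mathcal G,W$ are independent of each other and of $S$ and its label.

Suppose first that $g$ is known. We study the experiment in which one observes $g$ and

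$$Y=\Theta S+\Theta^{1/2}\xi,\qquad \Theta=g\Theta_0g^{-1}, \tag{2}$$

where $\Theta_0$ is any known symmetric operator on arrays with $0\preceq\Theta_0\preceq I$. This covers two situations.

**Gaussian factors:** If $\mathcal G$, padded with zeros, is $N(0,\Sigma_0)$, take $\Theta_0=(I+\Sigma_0)^{-1}$. Then $Y=\Theta X$ is equivalent to $X$.

**Arbitrary factors:** Take $\Theta_0=\Pi_0$, the projection that sets the leading $r_1\times\cdots\times r_D$ block to zero. Then $Y=\Theta X$ is the residual of Li et al. (2024), computed with the true loadings.

An *adjustment* is a randomised map from the observations to an array $Z$. Let $Q_S$ be the law of $Z$ given $S$, averaged over everything else, including $g$. Put

$$\Delta(\alpha,s)=\sup_{\|S\|\le s}\mathrm{TV}\{Q_S,\,N(\alpha S,I)\}.$$

Consider all classifiers and all class distributions supported on $\{\|S\|\le s\}$. Then $\Delta(\alpha,s)$ is exactly the largest difference between a class-conditional error rate on $Z$ and the same rate on $\alpha S+W$. We call $\alpha\in[0,1]$ the *retention*. Throughout, $s\ge1$, and $s,\alpha,\Theta_0$ and the ranks may depend on $p$.

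### 2.2 | Whitening and spectral mixing

*Whitening* applies the pseudoinverse of $\Theta^{1/2}$ to $Y$ and fills the kernel of $\Theta$ with fresh Gaussian noise. Given $g$, its output is $N(\Theta^{1/2}S,I)$.

For $D=2$, *spectral mixing* with target $\alpha$ proceeds as follows.

1. Compute a singular value decomposition $Y=\sum_j\sigma_ja_jb_j^{\mathsf T}$, chosen uniformly among all those with $\sigma$ decreasing.
2. Draw the decreasing singular values $\lambda$ of a fresh standard Gaussian matrix, and set
$$\hat\alpha=\min\Big\{\alpha,\ \min_k\frac{\sum_{j\le k}\sigma_j}{\sum_{j\le k}\lambda_j}\Big\}.$$
3. Since $\hat\alpha\lambda\prec_w\sigma$, Lemma 4 provides a random permutation $\pi$ and signs $\epsilon_j$ with $E(\epsilon_j\sigma_{\pi(j)}\mid\sigma,\lambda)=\hat\alpha\lambda_j$. Draw them.
4. Return $Z=\sum_j\lambda_j\epsilon_j\,a_{\pi(j)}b_{\pi(j)}^{\mathsf T}$.

To first order, each singular direction of $Y$ carries signal in proportion to $\sigma_j$. Step 3 redistributes this signal in the proportions found under white noise.

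### 2.3 | Estimation of loadings

For $D=2$ and unknown $g$, take $2m$ unlabelled images $X_i$ from (1). They share the loadings of the image $X$ to be adjusted and are otherwise independent, with the same factor law. Draw independent uniform unit vectors $v_i$.

Let $\hat P_1$ project onto the $r_1$ leading eigenvectors of $\sum_{i\le m}X_iv_iv_i^{\mathsf T}X_i^{\mathsf T}$. Define $\hat P_2$, of rank $r_2$, in the same way from the transposes of the other $m$ images. We apply spectral mixing to

$$\hat Y=X-\hat P_1X\hat P_2. \tag{3}$$

Using one random combination of columns per image prevents the principal components from following the class signal when factors are weak.

### 2.4 | Theoretical results

Technical lemmas and all proofs are in the appendices. Define

$$
\alpha^*(\Theta_0)=
\begin{cases}
(p^{-1}\operatorname{tr}\Theta_0)^{1/2},&D=1,\\[1mm]
\displaystyle\min_{1\le k\le p}\frac{E\|\Theta_0^{1/2}\xi\|_{(k)}}{E\|\xi\|_{(k)}},&D=2,\\[3mm]
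p^{-D}\operatorname{tr}\Theta_0^{1/2},&D\ge3.
\end{cases}
$$

**Theorem 1 (Optimal retention).** *Consider experiment (2), and write $\alpha^*=\alpha^*(\Theta_0)$.*

*(a) If $s=o(p^{1/6})$, there is an adjustment with $\Delta(\alpha^*,s)\to0$. One may use random rescaling for $D=1$, spectral mixing for $D=2$ and whitening for $D\ge3$.*

*(b) If any sequence of adjustments satisfies $\Delta(\alpha,1)\to0$, then $\limsup(\alpha-\alpha^*)\le0$. This remains true if only signals supported on one pixel are considered.*

The signal range includes the scale $\|S\|\asymp\sqrt{\log p}$ at which a small feature of unknown position becomes detectable. For images, $\alpha^*$ can be tabulated by simulation, and

$$p^{-2}\operatorname{tr}\Theta_0^{1/2}\le\alpha^*\le\{\operatorname{tr}\Theta_0/(p^2-p)\}^{1/2}. \tag{4}$$

In particular, $\alpha^*(\Pi_0)\to1$ if and only if $r_1r_2=o(p^2)$.

**Theorem 2 (Unknown loadings and factor law).** *Consider model (1) with $D=2$.*

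*(a) Suppose that all specific components have norm at most $s$, and that $ps^8\ll m\ll p^2/s^4$. Then spectral mixing of (3), with target $\alpha^*(\Pi_0)$, satisfies $\Delta(\alpha^*(\Pi_0),s)\to0$. The convergence is uniform over all factor laws for which $\mathcal G$ and $-\mathcal G$ have the same distribution.*

*(b) Any procedure with $\Delta(\alpha,1)\to0$ uniformly over these laws satisfies $\limsup\{\alpha-\alpha^*(\Pi_0)\}\le0$, even if it is given the loadings and the factor law.*

A suitable $m$ exists whenever $s=o(p^{1/12})$. Theorem 2 needs no moment condition, eigengap or lower bound on factor strength. The factor law may be degenerate, so $r_1,r_2$ need only be upper bounds for the true ranks.

**Theorem 3 (Closed form).** *If $D=2$ and $r_1/p,\ r_2/p\to\gamma\in[0,1/2]$, then $\alpha^*(\Pi_0)$ converges to*

$$\alpha(\gamma)=\Big(1-\frac\gamma2\Big)\sqrt{1-2\gamma}+\frac32(1-\gamma)\sqrt\gamma\,\arcsin\sqrt{\frac{\gamma}{1-\gamma}}.$$

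Here $\alpha(\gamma)=1-\gamma^2/2+O(\gamma^3)$, whereas whitening retains $1-\gamma^2$.

## 3 | SPECTRAL MIXING FOR IMAGE CLASSIFICATION

Let $y\in\{-1,1\}$ be the label, and let $\mathcal H$ be a class of classifiers with VC dimension $V$, under the usual measurability conditions.

**Training phase**

1. Compute $\hat P_1,\hat P_2$ from $2m$ unlabelled images.
2. Adjust $n$ further labelled images by (3) and spectral mixing, randomising independently.
3. Let $\hat h$ minimise the training error over $\mathcal H$.

**Testing phase**

Adjust a new image in the same way, obtaining $Z$, and predict $\hat h(Z)$.

**Corollary 1 (Classification risk).** *Suppose that the assumptions of Theorem 2(a) hold and that the pairs $(S,y)$ are i.i.d. Uniformly over their law and over $\mathcal H$,*

$$\mathbb P\{\hat h(Z)\ne y\}\le\inf_{h\in\mathcal H}\mathbb P\{h(\alpha^*(\Pi_0)S+W)\ne y\}+C\sqrt{V/n}+o(1).$$

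The benchmark contains no pervasive noise, so $\mathcal H$ need not be able to represent or cancel it. The next result describes the best performance when adjustment and classification are chosen together for a known task.

**Proposition 1 (Task-specific benchmark).** *Let $J=p^{-D}\operatorname{tr}\Theta_0$ and $s=o(p^{1/6})$. Uniformly over laws of $(S,y)$ with $\|S\|\le s$, the Bayes error in (2) differs by $o(1)$ from the Bayes error based on $\sqrt J\,S+W$.*

Thus $\sqrt J-\alpha^*$ is the asymptotic amplitude cost of requiring one adjustment to serve every classifier.

## 4 | RETENTION AT PROPORTIONAL RANKS

Table 1 evaluates the limits for $\Theta_0=\Pi_0$ at three rank ratios that appear in Li et al. (2024). At ratios $1/8$ and $1/4$, spectral mixing closes most of the gap between whitening and the task-specific benchmark. At ratio $1/2$, a visible gap remains, and Theorem 1 shows that no adjustment can close it.

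**TABLE 1** Limiting retention for images.

| Rank ratio $\gamma$ | Whitening, $1-\gamma^2$ | Optimal adjustment, $\alpha(\gamma)$ | Task-specific, $\sqrt{1-\gamma^2}$ |
|---|---|---|---|
| 1/8 | 0.9844 | 0.9918 | 0.9922 |
| 1/4 | 0.9375 | 0.9649 | 0.9682 |
| 1/2 | 0.7500 | 0.8330 | 0.8660 |

## 5 | CONCLUSION AND DISCUSSION

We have found how much of a weak signal survives when randomly oriented Gaussian pervasive noise is converted into white noise, for every fixed tensor order. For images, the optimal worst-case value over symmetric factor laws is attainable without knowing the loadings or the factor strengths.

The guarantees are asymptotic, average over the loadings and assume a Gaussian noise floor of known variance. They do not cover a fixed anatomical background or high-contrast signals, and we do not claim that the exponents $1/6$ and $1/12$ are sharp.

Our criterion concerns one image at a time, which suffices for Corollary 1. If a diverging number of images with common loadings must be converted *jointly*, the optimum falls to the whitening value (Appendix B.3). Finding the optimum for a fixed batch of two or more images is an open problem.

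## APPENDIX A | TECHNICAL LEMMAS

We use Gaussian concentration and the bound $E\|\xi\|_{\rm op}\le2\sqrt p$ without comment. By Jensen's inequality, an operator $0\preceq A\preceq I$ cannot increase the expectation of any norm of $\xi$. Since $m_k/k$ decreases and $m_p\sim8p^{3/2}/(3\pi)$, we have $ck\sqrt p\le m_k\le2k\sqrt p$. For vectors, $\|\cdot\|_{\rm op}$ means $\|\cdot\|$.

**Lemma 1 (Haar concentration).** *Let $p\ge3$, and let $g$ be uniform on a connected component of $\Gamma$. Then $E(gAg^{-1})=p^{-D}(\operatorname{tr}A)I$ for every operator $A$. If $h$ is $L$-Lipschitz in the geodesic Hilbert–Schmidt metric, then $Ee^{h-Eh}\le e^{CL^2/p}$. Moreover, $|E_\nu h-Eh|\le CL\sqrt{K/p}$ for every law $\nu$ with relative entropy at most $K$.*

*Proof.* The first claim follows from $E(g_d)_{ij}(g_d)_{kl}=\delta_{ik}\delta_{jl}/p$. The second follows from the logarithmic Sobolev inequality on $SO(p)$ with constant $C/p$, by tensorisation and Herbst's argument (Meckes, 2019, Chapter 5). The third follows from the entropy inequality $E_\nu f\le K+\log Ee^f$. ∎

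The next bound is related to the small-rank spherical integrals of Guionnet and Maïda (2005).

**Lemma 2 (Spherical integral).** *Let $D\le2$, $\|S\|\le s$ and $\|M\|_{\rm op}\le9\sqrt p$. Then*

$$\log E_ge^{\langle S,gM\rangle}\le\frac{\|S\|^2\|M\|^2}{2p^D}+\frac{Cs^3}{\sqrt p}.$$

*Proof.* For $D=1$, the even moments of a coordinate of a uniform unit vector are at most those of $N(0,1/p)$, which suffices.

For $D=2$, work on one component of $\Gamma$. Put $B=(gM)S^{\mathsf T}$ and $f=\operatorname{tr}B$. The Laplacian and gradient in $g_1$ satisfy

$$\nabla_1^2f=-\tfrac{p-1}{2}f,\qquad|\nabla_1f|^2=\tfrac14\|B-B^{\mathsf T}\|^2.$$

Let $\psi(t)=\log Ee^{tf}$, and let $E_t$ denote expectation under the tilt $e^{tf-\psi(t)}$. Integration by parts gives

$$\psi'(t)=tE_th,\qquad h=\frac{\|B-B^{\mathsf T}\|^2}{2(p-1)},\qquad Eh=Ef^2=\frac{\|S\|^2\|M\|^2}{p^2}.$$

Both $\|B\|$ and the Lipschitz constant of $B$ are at most $Cs\sqrt p$. Hence $h\le Cs^2$, and $h$ is $Cs^2$-Lipschitz. For $0\le t\le1$, the tilt has relative entropy $t\psi'-\psi\le Cs^2$, because $\psi\ge0$. Lemma 1 gives $E_th\le Eh+Cs^3/\sqrt p$. Integrate over $t$. ∎

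**Lemma 3 (Overlap criterion).** *Let $D\le2$ and $\alpha\in[0,1]$. Suppose that $W,W',Z$ are each standard Gaussian, and that their joint law is invariant under the simultaneous action of $\Gamma$. Suppose also that $W,W'$ are conditionally i.i.d. given a $\sigma$-field $\mathcal F\supseteq\sigma(Z)$. Let $Q_S$ be the law of $Z$ under the tilt $\ell=e^{\langle S,W\rangle-\|S\|^2/2}$. For $\|S\|\le s$ and $0<\eta<1$,*

$$4\,\mathrm{TV}^2\{Q_S,N(\alpha S,I)\}\le e^{Cs^2(\eta+s/\sqrt p)}-1+e^{6s^2}\big(Ce^{-cp\eta^2}+q_\eta\big)^{1/4},$$

*where $q_\eta=\mathbb P(\langle W-\alpha Z,W'-\alpha Z\rangle>\eta p^D)$.*

*Proof.* Put $\ell_\alpha=e^{\alpha\langle S,Z\rangle-\alpha^2\|S\|^2/2}$ and $M=W+W'-\alpha Z$. The chi-squared divergence of $Q_S$ from the target bounds $4\,\mathrm{TV}^2$, and

$$1+\chi^2=E\frac{E(\ell\mid Z)^2}{\ell_\alpha}\le E\frac{E(\ell\mid\mathcal F)^2}{\ell_\alpha}=Ee^{\langle S,M\rangle-(2-\alpha^2)\|S\|^2/2}. \tag{5}$$

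Also,

$$\|M\|^2=\|W\|^2+\|W'\|^2-\alpha^2\|Z\|^2+2\langle W-\alpha Z,W'-\alpha Z\rangle.$$

Consider the event on which the last inner product is at most $\eta p^D$, and each of $W,W',Z$ has operator norm at most $3\sqrt p$ and squared norm within $\eta p^D$ of $p^D$. This event is invariant and fails with probability at most $Ce^{-cp\eta^2}+q_\eta$.

On it, $\|M\|^2\le(2-\alpha^2+5\eta)p^D$. Averaging over $\Gamma$ and applying Lemma 2 bounds its contribution to (5) by $e^{Cs^2(\eta+s/\sqrt p)}$. On its complement, use Hölder's inequality with four equal exponents and $Ee^{4\langle S,\xi\rangle}\le e^{8s^2}$. ∎

**Lemma 4 (Random signed permutations).** *If $x\prec_w\sigma$ in $\mathbb R^p$, one can sample in polynomial time a signed permutation matrix $T$ with $ET\sigma=x$ such that, for all vectors $b,z$ and $t>0$,*

$$\mathbb P\{\langle b,(T-ET)z\rangle>t\}\le\exp\Big(-\frac{ct^2}{p\|b\|_\infty^2\|z\|_\infty^2}\Big).$$

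*Proof.* Set $u_j=\max(x_j,\theta)$, with $\theta\ge0$ chosen so that $\sum u_j=\sum\sigma_j$. The partial sums of $u$ first agree with those of $x$ and then grow linearly. Those of $\sigma$ are concave, so $\sigma$ majorises $u$.

By the Hardy–Littlewood–Pólya construction (Marshall et al., 2011, Lemma 2.B.1), $u$ is obtained from $\sigma$ by at most $p-1$ explicit maps, each a convex combination of the identity and a transposition. Replace each map by an independent random choice with that mean. Then apply independent signs with means $x_j/u_j$, where $0/0=0$. This gives $ET\sigma=x$.

Changing one of these at most $2p$ choices changes at most two coordinates of $Tz$. McDiarmid's inequality gives the tail bound. ∎

**Lemma 5 (A necessary condition).** *In (2), suppose that $\mathrm{TV}\{Q_{te_j},N(\alpha te_j,I)\}\le\varepsilon$ for every coordinate array $e_j$ and every $t\in[0,1]$, where $0<\varepsilon\le1$. Let $F$ be a measurable map from arrays to arrays with $\|F\|^2\le2p^D$ and $\max_jEF_j(\xi)^4\le3$. Then, under $S=0$,*

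$$\big|E\langle F(Z),Y\rangle-\alpha E\langle F(\xi),\xi\rangle\big|\le C\varepsilon^{1/4}p^D.$$

*Proof.* The likelihood ratio of $(g,Y)$ at $te_j$ against $0$ is $\exp(tY_j-t^2\Theta_{jj}/2)$. It differs from $1+tY_j$ by at most $t^2$ in $L^1$. The same expansion holds for the target, with $\alpha\xi_j$ in place of $Y_j$. Comparing $t=0$ with $t=\sqrt\varepsilon$ gives, whenever $|h|\le K$,

$$|Eh(Z)Y_j-\alpha Eh(\xi)\xi_j|\le CK\sqrt\varepsilon.$$

Apply this to $F_j^K$, the truncation of $F_j$ to $[-K,K]$. The function $p^{-D}\|F-F^K\|^2$ is bounded by $2$. Its mean is at most $3/K^2$ at $\xi$, and hence at most $3/K^2+2\varepsilon$ at $Z$. Since $E\|Y\|^2\le p^D$, Cauchy–Schwarz bounds the total error by $Cp^D(K\sqrt\varepsilon+K^{-1}+\sqrt\varepsilon)$. Take $K=\varepsilon^{-1/4}$. ∎

**Lemma 6 (Small indices).** *For $D=2$, let $\alpha^*_\theta$ be the minimum defining $\alpha^*$, restricted to $k\ge\theta p$. For fixed $\theta\in(0,1)$, we have $\alpha^*\ge\{c_\theta-o(1)\}\alpha^*_\theta$, where $c_\theta\to1$ as $\theta\downarrow0$.*

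*Proof.* Let $k_0=\lceil\theta p\rceil$. The average of the $k$ largest singular values decreases in $k$, and $m_k\le2k\sqrt p$. Thus the ratio at any $k\le k_0$ is at least $m_{k_0}/(2k_0\sqrt p)$ times the ratio at $k_0$. The quarter-circle law on $[0,2]$ shows that this multiplier has a limit $c_\theta$ with the stated property. ∎

## APPENDIX B | PROOF OF THEOREM 1

### B.1 | Attainability

For images, we prove a stronger statement that tolerates leftover pervasive noise.

**Proposition 2 (Stability).** *Let $D=2$. Let $(\Theta,L)$ be independent of $\xi$, with $\Theta$ in the $\Gamma$-orbit of $\Theta_0$ and $\|L\|\le\varepsilon p$. Suppose that $(h\Theta h^{-1},hL)$ has the law of $(\Theta,L)$ for each $h\in\Gamma$. Apply spectral mixing with target $\alpha\le\min(1,\alpha^*+1/p)$ to*

$$Y=\Theta S+\Theta^{1/2}\xi+L.$$

*If $s=o(p^{1/6})$ and $s^2\varepsilon\to0$, then $\Delta(\alpha,s)\to0$, uniformly over such pairs.*

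*Proof.* Take $\eta=\max\{\varepsilon,(s\sqrt p)^{-1/2}\}$. Then $s^2\eta\to0$ and $p\eta^2/s^2\to\infty$. Call an event *likely* if it fails with probability at most $Ce^{-cp\eta^2}$.

*Step 1: change of measure.* Work under $S=0$. With an independent Gaussian array $\tilde\xi$, define

$$R=(I-\Theta)^{1/2}\tilde\xi,\qquad W=\Theta^{1/2}\xi+R.$$

Given $(\Theta,L)$, the array $W$ is standard Gaussian. Tilting by $e^{\langle S,W\rangle-\|S\|^2/2}$ preserves the law of $(\Theta,L)$ and shifts $\xi$ by $\Theta^{1/2}S$. The tilted law of the output is therefore $Q_S$.

*Step 2: the null output.* The law of $Y$ is $\Gamma$-invariant, so its singular frames are Haar distributed and independent of $\sigma$. Let $A$ and $B$ have columns $\epsilon_ja_{\pi(j)}$ and $b_{\pi(j)}$. Then $(A,B)$ is Haar distributed and independent of $(\sigma,\lambda,T)$, where $(T\sigma)_j=\epsilon_j\sigma_{\pi(j)}$. We have

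$$Z=A\operatorname{diag}(\lambda)B^{\mathsf T},\qquad Y=A\operatorname{diag}(T\sigma)B^{\mathsf T}.$$

In particular, $Z$ is exactly standard Gaussian. Let $\mathcal F$ be generated by $(A,B,\sigma,\lambda)$. Draw $W'$ from the conditional law of $W$ given $\mathcal F$, conditionally independently of all other variables. The construction is equivariant, so $(W,W',Z)$ satisfies the assumptions of Lemma 3.

*Step 3: the target is nearly feasible.* Condition on $(\Theta,L)$. Symmetry of $\xi$ and convexity give

$$E\|Y\|_{(k)}\ge E\|\Theta^{1/2}\xi\|_{(k)}\ge\alpha^*m_k.$$

The norm $\|\cdot\|_{(k)}$ is $\sqrt k$-Lipschitz. Therefore, except with probability $2e^{-ckp\eta^2}$,

$$\|Y\|_{(k)}\ge(\alpha^*-\eta)m_k,\qquad\sum_{j\le k}\lambda_j\le(1+\eta)m_k.$$

Summing over $k$ shows that $0\le\alpha-\hat\alpha\le3\eta$ is likely.

*Step 4: the overlap.* Put $H=W'-\alpha Z$, $b=\operatorname{diag}(A^{\mathsf T}HB)$ and $\bar T=E(T\mid\mathcal F)$. Since $\bar T\sigma=\hat\alpha\lambda$,

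$$\langle W-\alpha Z,H\rangle=\langle b,(T-\bar T)\sigma\rangle+\langle R,H\rangle-\langle L+(\alpha-\hat\alpha)Z,H\rangle. \tag{6}$$

It is likely that $W'$, $Z$ and $\Theta^{1/2}\xi$ have operator norms at most $3\sqrt p$. In that case, $\|b\|_\infty\le6\sqrt p$ and $\|b\|\le\|H\|\le6p$. With Step 3, the last term of (6) is at most $C\eta p^2$ in absolute value.

Given $(\mathcal F,\Theta,W')$, the middle term is centred Gaussian with variance at most $\|H\|^2$. It is therefore likely to be at most $\eta p^2$.

For the first term, write $\sigma=\sigma^0+\sigma^1$, with $\sigma^0_j=\min(\sigma_j,3\sqrt p)$. When $\|\Theta^{1/2}\xi\|_{\rm op}\le3\sqrt p$, Mirsky's singular value inequality gives $\|\sigma^1\|\le\|L\|$. Thus $\sigma^1$ contributes at most $12\eta p^2$. Given $(\mathcal F,W')$, Lemma 4 applies to $\sigma^0$ and shows that its contribution is likely to be at most $\eta p^2$.

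Hence (6) is likely to be at most $C\eta p^2$. Lemma 3, applied with $C\eta$, finishes the proof. ∎

Taking $L=0$ proves Theorem 1(a) for $D=2$.

For $D=1$, the case $\Theta_0=0$ is trivial. Otherwise, return $Z=\chi Y/\|Y\|$, where $\chi$ is an independent chi variable with $p$ degrees of freedom. Use $W,R,\eta$ as above, with $L=0$ and $\mathcal F=\sigma(Z)$. Under $S=0$, $Z$ is standard Gaussian, and concentration of norms makes $\|Y-\alpha^*Z\|\le C\eta\sqrt p$ likely. Treating $R$ as in Step 4 bounds the overlap by $C\eta p$, so Lemma 3 applies.

For $D\ge3$, whitening produces $N(\alpha^*S+\zeta,I)$ given $g$, where $\zeta=(\Theta^{1/2}-\alpha^*I)S$. For an independent copy $\zeta'$, the chi-squared divergence from the target is $Ee^{\langle\zeta,\zeta'\rangle}-1$. Given $\zeta'$, the exponent is $Cs^2$-Lipschitz in $g$ and has mean zero on every component. Lemma 1 bounds the divergence by $e^{Cs^4/p}-1\to0$. ∎

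### B.2 | Optimality

Apply Lemma 5 with $\varepsilon\to0$.

**Order one.** Take $F(z)=\sqrt p\,z/\|z\|$, with $F(0)=0$. Then $E\langle F(Z),Y\rangle\le\sqrt p\,E\|Y\|\le p\alpha^*$, whereas $E\langle F(\xi),\xi\rangle\sim p$.

**Order two.** Take $F(z)=\sqrt p\sum_{j\le k}a_j(z)b_j(z)^{\mathsf T}$, using the leading singular vectors of $z$. Each entry of $F(\xi)$ is $\sqrt p$ times the inner product of a uniform unit vector with an independent vector of norm at most one. Its fourth moment is thus at most $3$.

Ky Fan's maximum principle gives $\langle F(Z),Y\rangle\le\sqrt p\,\|Y\|_{(k)}$. Consequently,

$$\alpha m_k\le E\|\Theta_0^{1/2}\xi\|_{(k)}+C\varepsilon^{1/4}p^{3/2}\qquad\text{for all }k.$$

Hence $\alpha\le\alpha^*_\theta+o(1)$ for each fixed $\theta$. Apply Lemma 6 and let $\theta\downarrow0$.

**Order at least three.** Fix $\theta\in(0,1)$, and define

$$\mathcal A=\Big\{z:\ \|z\|^2\le2p^D,\ \ \sup_{h\in\Gamma}\langle z,h\Theta_0^{1/2}h^{-1}z\rangle\le(\alpha^*+\theta)p^D\Big\}.$$

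For a fixed $h$, the quadratic form at $\xi$ exceeds $(\alpha^*+\theta/2)p^D$ with probability at most $e^{-c\theta^2p^D}$. The group has an operator-norm $c\theta$-net of size at most $(C/\theta)^{Dp^2}$. Since $p^2=o(p^D)$, a union bound gives $\mathbb P(\xi\in\mathcal A)\to1$.

Take $F(z)=z1_{\mathcal A}(z)$, so that $E\langle F(\xi),\xi\rangle\sim p^D$. Under $S=0$, we have $Y=\Theta^{1/2}\xi$, and therefore

$$E\langle F(Z),Y\rangle\le\tfrac12E\langle F(Z),\Theta^{1/2}F(Z)\rangle+\tfrac12E\langle\xi,\Theta^{1/2}\xi\rangle\le(\alpha^*+\theta/2)p^D.$$

Let $p\to\infty$ and then $\theta\downarrow0$. ∎

### B.3 | Two complements

The lower bound in (4) follows from $E_g\Theta^{1/2}\xi=p^{-2}(\operatorname{tr}\Theta_0^{1/2})\xi$ and Jensen's inequality. For the upper bound, $\alpha^*E\lambda\prec_wE\sigma$ under $S=0$. This implies $(\alpha^*)^2\|E\lambda\|^2\le\operatorname{tr}\Theta_0$. Each $\lambda_j$ has variance at most one, so $\|E\lambda\|^2\ge p^2-p$.

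For joint conversion of $n\to\infty$ images with common $g$, replace $\Theta$ by $I_n\otimes\Theta$ and the ambient dimension by $np^2$. The whitening proof is unchanged when the stacked signal has norm $o(p^{1/6})$. Lemma 5 and the last converse also carry over, since the net has logarithmic size $O(p^2)=o(np^2)$. The optimal joint retention is thus $p^{-2}\operatorname{tr}\Theta_0^{1/2}$.

## APPENDIX C | PROOFS OF THEOREM 2 AND COROLLARY 1

*Step 1: removing the auxiliary signals.* Write $X_iv_i=f_i+\mu_i+w_i$, where $f_i=N_iv_i$ and $\mu_i=S_iv_i$. Multiplying this vector by an independent uniform sign does not change $\hat P_1$. By symmetry of the factor, the resulting vector has the conditional law of $f_i+\epsilon_i\mu_i+w_i$ given $g$, where $\epsilon_i$ is an independent sign.

The relative entropy of $\frac12N(\mu,I)+\frac12N(-\mu,I)$ from $N(0,I)$ is at most

$$\log(1+\chi^2)=\log\cosh\|\mu\|^2\le\|\mu\|^4/2.$$

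Moreover, $E\|\mu_i\|^4\le3s^4/p^2$. The transposed images are treated identically. Condition on $g$ and all $(f_i,\mu_i)$, add the entropies and apply Pinsker's inequality. Setting every auxiliary $S_i$ to zero changes the law of $(g,\hat P_1,\hat P_2)$ by at most $Cs^2\sqrt m/p=o(1)$ in total variation. We make this replacement.

*Step 2: a bound without an eigengap.* Put $\hat Q_d=I-\hat P_d$, $F=(f_1,\dots,f_m)$ and $\Xi=(w_1,\dots,w_m)$. Choose, as a function of $F$, an $m\times r_1$ orthonormal matrix $O$ whose range contains the row space of $F$. Then

$$(F+\Xi)(F+\Xi)^{\mathsf T}=BB^{\mathsf T}+(m-r_1)I+\mathcal E,\qquad B=(F+\Xi)O.$$

Here $\mathcal E$ is a centred Wishart matrix with $\|\mathcal E\|_{\rm op}=O_P(\sqrt{mp})$. Since $B$ has rank at most $r_1$, the $(r_1+1)$-th eigenvalue of $BB^{\mathsf T}+\mathcal E$ is at most $\|\mathcal E\|_{\rm op}$. Hence $\|\hat Q_1B\|_{\rm op}^2\le2\|\mathcal E\|_{\rm op}$, which is also trivially true if $r_1=p$. As $\|\Xi O\|_{\rm op}=O_P(\sqrt p)$,

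$$\|\hat Q_1F\|_{\rm op}^2=O_P(\sqrt{mp}). \tag{7}$$

This and the following bounds are uniform in the factor law.

*Step 3: passing to a new image.* Let $f_0=Nv_0$, where $N$ belongs to the image being adjusted and $v_0$ is a fresh uniform unit vector. Let $H$ project onto the row space of $(f_0,\dots,f_m)$. Exchangeability gives $EH_{00}\le p/(m+1)$. On the event $H_{00}\le1/2$,

$$f_0=\sum_{i\ge1}\frac{H_{i0}}{1-H_{00}}f_i,\qquad\sum_{i\ge1}\Big(\frac{H_{i0}}{1-H_{00}}\Big)^2=\frac{H_{00}}{1-H_{00}}\le2H_{00}.$$

Together with (7), this gives $\|\hat Q_1f_0\|^2=O_P(p\sqrt{p/m})$.

For every fixed matrix $M$, the Paley–Zygmund inequality gives $\mathbb P\{\|Mv_0\|^2\ge\|M\|^2/(2p)\}\ge1/12$. Hence $\|\hat Q_1N\|^2=O_P(p^2\sqrt{p/m})$. The same bound holds for $N\hat Q_2$. Therefore

$$L:=N-\hat P_1N\hat P_2=\hat Q_1N+\hat P_1N\hat Q_2$$

satisfies $\|L\|=O_P\{p(p/m)^{1/4}\}$.

*Step 4: conclusion of (a).* Since $m\gg ps^8$, we can choose $\varepsilon\gg(p/m)^{1/4}$ with $s^2\varepsilon\to0$. Define $\hat\Pi M=M-\hat P_1M\hat P_2$. This projection lies in the orbit of $\Pi_0$, and $\hat Y=\hat\Pi S+\hat\Pi W+L$.

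With the auxiliary signals set to zero, the construction is equivariant. Thus $(\hat\Pi,L)$ has an invariant law and is independent of $W$. Both properties survive conditioning on the invariant event $\|L\|\le\varepsilon p$, whose probability tends to one. Proposition 2 proves (a).

*Step 5: proof of (b).* Take independent $N(0,\beta^2)$ factor entries, with $\beta\to\infty$, and zero auxiliary signals. The auxiliary images can be simulated from $g$. The problem is therefore experiment (2), with

$$\Theta_0^{1/2}=\Pi_0+(1+\beta^2)^{-1/2}(I-\Pi_0).$$

The triangle inequality gives $\alpha^*(\Theta_0)\le\alpha^*(\Pi_0)+1/\beta$. Apply Theorem 1(b). ∎

*Proof of Corollary 1.* Given $(g,\hat P_1,\hat P_2)$, the adjusted labelled images and the test image are i.i.d. The VC inequality bounds the expected conditional excess risk by $C\sqrt{V/n}$. The expectation of the best conditional risk is at most the infimum of the unconditional risks. Each unconditional risk is within $\Delta(\alpha^*(\Pi_0),s)$ of its white-noise counterpart. ∎

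## APPENDIX D | PROOF OF THEOREM 3

The case $\gamma=0$ follows from (4). Assume first that $0<\gamma<1/2$, and put $\delta=1-\gamma$. We compute the limiting ratio at $k=p$ and then show that it is the smallest ratio.

*Step 1: the limiting law.* We use the limit theorem for Gaussian matrices with a variance profile (Shlyakhtenko, 1996; Hachem et al., 2007). The symmetrised singular value distribution of $p^{-1/2}\Pi_0\xi$ converges to a law $\mu$ with Cauchy transform $G=\gamma G_1+\delta G_2$. The functions $G_1,G_2$ map the upper half-plane to the lower half-plane and satisfy

$$G_1=(z-\delta G_2)^{-1},\qquad G_2=(z-G)^{-1}.$$

Setting $t=1/G_1$ gives

$$z=t+\frac{\delta t}{t^2-\gamma},\qquad G=z-t+\frac\gamma t. \tag{8}$$

The first map is the one associated with the free convolution of a semicircle law and the symmetric law on $\pm\sqrt\gamma$. By Biane (1997), it maps

$$\Omega=\{t:\operatorname{Im}t>0,\ \delta(|t|^2+\gamma)<|t^2-\gamma|^2\}$$

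conformally onto the upper half-plane and extends to a homeomorphism of the closures. Taking imaginary parts in (8) shows that our $t$ lies in $\Omega$. Since $\delta>\gamma$, we have $0\notin\bar\Omega$. Thus $\mu$ has the continuous density $f=\pi^{-1}(1+\gamma/|t|^2)\operatorname{Im}t$.

*Step 2: the mean singular value.* We have

$$\int|x|\,d\mu=\frac2\pi I,\qquad I=\int_0^\infty\{1-ivG(iv)\}\,dv.$$

Substitute $t=i\sqrt{q-\gamma}$, with $q\ge\delta$, in (8). Then

$$v=\sqrt{q-\gamma}\,(1-\delta/q),\qquad1-ivG(iv)=\delta(1+\gamma)/q-\gamma\delta^2/q^2.$$

Integration by parts yields

$$I=\int_\delta^\infty\sqrt{q-\gamma}\Big(1-\frac\delta q\Big)\Big\{\frac{\delta(1+\gamma)}{q^2}-\frac{2\gamma\delta^2}{q^3}\Big\}dq.$$

The integrand equals

$$2\gamma\delta\frac{\sqrt{q-\gamma}}{q^2}+\frac d{dq}\Big[(q-\gamma)^{3/2}\Big(\frac{2\delta^3}{3q^3}-\frac{2\delta^2}{q^2}\Big)\Big].$$

Consequently,

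$$I=2\gamma\sqrt{\delta-\gamma}+2\delta\sqrt\gamma\arcsin\sqrt{\gamma/\delta}+\tfrac43(\delta-\gamma)^{3/2}=\tfrac43\alpha(\gamma).$$

So $\mu$ has the same absolute first moment as the semicircle density $f_0$ on $[-2\alpha(\gamma),2\alpha(\gamma)]$.

*Step 3: $f(z)^2$ is convex in $z^2$.* On the nonreal boundary of $\Omega$, put $w=|t|^2/\gamma$, $\omega=\delta/\gamma>1$ and $b=w+1-\omega$. The boundary equation and (8) give

$$4(\operatorname{Re}t)^2=\gamma(w+1)b,\qquad4(\operatorname{Im}t)^2=\gamma\{\omega(w+1)-(w-1)^2\},\qquad z=\frac{2w\operatorname{Re}t}{w+1}.$$

Thus $w$ runs from $\omega-1$ to the larger root of $\omega(w+1)=(w-1)^2$, and $0\le b\le w$. Define

$$x=\frac{z^2}\gamma=\frac{w^2b}{w+1},\qquad H=\frac{4\pi^2f^2}\gamma=\frac{(w+1)^2\{\omega(w+1)-(w-1)^2\}}{w^2}.$$

With $K=w(w+1)+b(w+2)$, differentiation gives

$$\frac{dx}{dw}=\frac{wK}{(w+1)^2}>0,\qquad\frac{dH}{dx}=-\frac{(w+1)^3}{w^4}\Big\{w-3+\frac{4(2w+b)}K\Big\}.$$

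Differentiating again,

$$\frac d{dw}\frac{dH}{dx}=-\frac{4(w+1)^2}{w^5K^2}\,\Lambda,\qquad\Lambda=(w+1)(w+4)(b^2-2w^2)+w(w^2+2w-5)b.$$

For fixed $w$, the polynomial $\Lambda$ is convex in $b$. It equals $-2w^2(w+1)(w+4)$ at $b=0$ and $-3w^2(w+3)$ at $b=w$. Hence $\Lambda<0$, which proves convexity on the support. Since $f$ vanishes at the edge, extension by zero preserves convexity.

*Step 4: comparing all Ky Fan norms.* On its support, $f_0^2$ is affine in $z^2$. By Step 3, the set $\{z\ge0:f(z)<f_0(z)\}$ is therefore an interval. If it is empty, then $f=f_0$. Otherwise, for a convex function $\varphi$, let $l$ be the affine function that agrees with $\varphi$ at the endpoints of this interval. Then $(\varphi-l)(f-f_0)\ge0$ on $[0,\infty)$. The masses and first moments on this half-line agree, so in either case

$$\int\varphi(|z|)f(z)\,dz\ge\int\varphi(|z|)f_0(z)\,dz. \tag{9}$$

Mirsky's inequality shows that $\mu$ depends continuously on $\gamma$ in Wasserstein distance. Thus Step 2, and (9) for Lipschitz $\varphi$, extend to $\gamma=1/2$.

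Convergence of the singular value distribution, with the operator norm bound, gives uniformly in $k$

$$p^{-3/2}E\|\Pi_0\xi\|_{(k)}=\min_{u\ge0}\Big\{\frac kp\,u+\int(|z|-u)_+\,d\mu\Big\}+o(1).$$

The same formula with $f_0$ describes $p^{-3/2}\alpha(\gamma)m_k$. By (9), $\liminf\alpha^*_\theta\ge\alpha(\gamma)$ for every fixed $\theta$. Lemma 6 gives $\liminf\alpha^*\ge\alpha(\gamma)$. Taking $k=p$ gives the reverse inequality. ∎

## APPENDIX E | PROOF OF PROPOSITION 1

We use Gaussian interpolation, as in Guerra and Toninelli (2002). By approximation at fixed $p$, assume that the law $\varpi$ of $(S,y)$ has finite support. Put $\Theta_t=t\Theta+(1-t)JI$, and let $\rho\sim N(0,\Theta_t)$ given $g$. Define

$$\ell_S=e^{\langle S,\rho\rangle-\langle S,\Theta_tS\rangle/2},\qquad A=\int\ell_S\,d\varpi,\qquad B=\int y\ell_S\,d\varpi.$$

The two Bayes errors are the values of $(1-E|B|)/2$ at $t=0$ and $t=1$.

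For $0<\theta\le1$, let $\Phi=(B^2+\theta^2A^2)^{1/2}$. Then $0\le E\Phi-E|B|\le\theta$. Every second derivative of $\Phi$ in $(A,B)$ is at most $1/(\theta A)$ in absolute value. In Gaussian integration by parts, the first-derivative terms cancel against the normalisation of $\ell_S$. This leaves

$$\Big|\frac d{dt}E\Phi\Big|\le\frac2\theta\,E\iint\frac{\ell_S\ell_{S'}}A\,\big|\langle S,(\Theta-JI)S'\rangle\big|\,d\varpi\,d\varpi'.$$

The weight $\ell_S\ell_{S'}/A$ is a probability density with respect to the product law. Its relative entropy is at most $s^2$, because $E\ell_S\log\ell_S\le s^2/2$ and $EA\log A\ge0$.

Under the product law, Lemma 1 shows that $\langle S,(\Theta-JI)S'\rangle$ is centred and sub-Gaussian with variance proxy $Cs^4/p$. The entropy inequality therefore bounds the derivative by $Cs^3/(\theta\sqrt p)$. Integrate over $t$ and take $\theta=(s^3/\sqrt p)^{1/2}\to0$. ∎
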